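\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\bX}{\overline X}
\newcommand{\e}{\varepsilon}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\allowdisplaybreaks

\begin{document}

\title{\bf The du Bois-Reymond Condition and Boundedness of Optimal Controls for Infinite Dimensional Stochastic Control Systems}
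\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an autonomous deterministic problem the Hamiltonian is constant along optimal trajectories, and minimizers of coercive variational problems are Lipschitz. We prove stochastic versions of both facts, with a controlled and possibly degenerate diffusion. For stochastic evolution equations with an analytic semigroup, Lipschitz coefficients and G\^ateaux differentiable data, the Hamiltonian with its diffusion term halved is a continuous martingale along every optimal pair. This holds pointwise for self-adjoint or bounded generators, and in a weak sense in general. If the control enters the noise additively, and the cost is Lipschitz in the state and has a superquadratic order of growth in the control, then optimal controls are bounded pointwise in terms of the state. In the presence of uncontrolled noise this second result assumes semiconcavity, which we verify in every space dimension for stochastic heat equations whose Nemytskii data have two bounded derivatives. When the speed of the system is itself a control, Borel data suffice: for a superlinear, locally bounded Lagrangian, the optimal speed is almost surely bounded on $[t,T]$ for each $t>0$. Unlike in the deterministic case, it can blow up at $t=0$. An integrability condition excludes this and makes the energy a martingale.
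\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification}. 93E20, 49K45, 49N60.

\medskip

\noindent{\bf Key Words:} Optimal control, stochastic evolution equations, du Bois-Reymond condition, change of time, regularity of optimal controls

\section{Introduction}

Let us first fix the notation. Throughout, $T>0$, $H$ and $\widetilde H$ are separable real Hilbert spaces, and $\cL_2^0$ is the space of Hilbert--Schmidt operators from $\widetilde H$ to $H$. A complete probability space $(\Omega,\cF,\PP)$ carries a cylindrical Brownian motion $\{W(t)\}_{t\ge0}$ on $\widetilde H$, with augmented natural filtration $\{\cF_t\}$. We write $\E_t=\E(\cdot|\cF_t)$. The subscript $\F$ marks spaces of progressively measurable processes, and $C$ is a constant whose value may vary. The operator $A$ generates a $C_0$-semigroup $\{S(t)\}_{t\geq 0}$ on $H$, and $U$ is a Polish space.

For $t\in[0,T)$ and $\xi\in L^2_{\cF_t}(\Omega;H)$, consider the system
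\begin{equation}\label{sys}
\begin{cases}
dX(s)=\big(AX(s)+a(X(s),u(s))\big)ds+b(X(s),u(s))dW(s),& s\in(t,T],\\
X(t)=\xi,
\end{cases}
\end{equation}
with the cost
\[
\cJ(t,\xi;u)=\E\Big(\int_t^Tf(X(s),u(s))ds+h(X(T))\Big).
\]
Our standing assumptions are the following.

\smallskip

{\bf (S1)} {\it The maps $a:H\times U\to H$ and $b:H\times U\to\cL_2^0$ are Borel, and Lipschitz in $x$ uniformly in $u$.}

\smallskip

{\bf (S2)} {\it The functions $f:H\times U\to\R$ and $h:H\to\R$ are Borel, and
\[
|f(x,u)-f(y,u)|+|h(x)-h(y)|\le C(1+|x|+|y|)|x-y|.
\]}

The set $\cU[t,T]$ consists of the progressive $U$-valued processes with
\[
\E\int_t^T\big(|a(0,u)|^2+|b(0,u)|^2+|f(0,u)|\big)ds<\infty.
\]
For each of them, \eqref{sys} has a unique mild solution. Data that are Lipschitz in time can be included by adding time to the state.

\smallskip

{\bf Problem} $\boldsymbol{(S_\eta)}$. Given $\eta\in H$, minimize $\cJ(0,\eta;u)$ over $u\in\cU[0,T]$.

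\smallskip

We denote the infimum by $V_T(\eta)$ and an optimal pair by $(\bX,\bar u)$. We abbreviate $\bar a=a(\bX,\bar u)$, and likewise $\bar b$, $\bar f$. This paper is about the properties of optimal pairs, and does not address their existence.

For ordinary differential equations, the maximum principle comes with a conservation law: the Hamiltonian is constant along an optimal pair \cite{Pon}. In the calculus of variations this is the du Bois-Reymond condition, and it is the source of a basic regularity theorem. Minimizers of autonomous superlinear Lagrangians are Lipschitz, as shown by Clarke and Vinter \cite{CV}, and for discontinuous Lagrangians by Ambrosio, Ascenzi and Buttazzo \cite{AAB} and by Dal Maso and Frankowska \cite{DF}. This theorem links existence results, which produce integrable controls, with optimality conditions, which ask for bounded ones.

The stochastic maximum principle \cite{Peng,YZ,LZ} contains no such conservation law. The known relations with the time derivative of a nonsmooth value function are one-sided and involve the second order adjoint process \cite{YZ,CL1,SW}. Energy martingales have been found in special settings. Thieullen and Zambrini \cite{TZ} obtained them from a smooth value function, with uncontrolled nondegenerate noise. The Noether theorem of \cite{DMTU} treats general control systems but leaves changes of time aside. The closest result that we know is that of Backhoff-Veraguas and Beiglb\"ock \cite{BB}, who derive an energy martingale by a change of time in one dimensional martingale transport with a smooth cost. Regularity of optimal controls is usually obtained for an uncontrolled diffusion (e.g., \cite{RSTZ}), or from a uniformly parabolic HJB equation. For evolution equations with controlled diffusion, optimality conditions typically assume that the coefficients are bounded in $u$ \cite{CL1,CL2}, or that the control has moments of all orders \cite{SW}.

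Our starting point is the work of Chen and L\"u \cite{CL2}. In the course of studying the verification theorem, they show that the value function is locally Lipschitz in time when $S(\cdot)$ is analytic. Following \cite{BCQ}, they compare two initial times by an affine change of time, in which the Brownian motion is rescaled together with the control. We use changes of time instead as variations of an optimal pair, chosen according to the available information. For deterministic systems, treating the clock as a control goes back to Dubovitskii and Milyutin \cite{DM}.

The first result needs one derivative of the data.

\smallskip

{\bf (S3)} {\it The maps $a(\cdot,u)$, $b(\cdot,u)$, $f(\cdot,u)$ and $h$ are G\^ateaux differentiable for every $u$.}

\smallskip

Let $(p,q)$ be the mild solution of the adjoint equation (see \cite[Chapter 4]{LZ})
\begin{equation}\label{adj}
dp=-\big(A^*p+a_x^*p+b_x^*q+f_x\big)dt+q\,dW,\qquad p(T)=h_x,
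\end{equation}
where the derivatives are evaluated along $(\bX,\bar u)$. Our sign for $(p,q)$ is opposite to that in \cite{CL1}. Since $\bX$ need not take values in $D(A)$, we put
\[
\cH_n=\lan p,AS(1/n)\bX+\bar a\ran+\tfrac12\lan q,\bar b\ran_{\cL_2^0}+\bar f .
\]

\begin{theorem}\label{th1}
Assume {\bf (S1)}--{\bf (S3)} and that $S(\cdot)$ is analytic. For every optimal pair there is a continuous martingale $M$ on $[0,T)$ with the following properties.

{\rm (i)} For $0\le t<t'\le T$, $\ \E_t\int_t^{t'}\cH_n(s)ds\to(t'-t)M(t)$ in $L^1(\Omega)$ as $n\to\infty$.

{\rm (ii)} If $A$ is self-adjoint, or if $A\bX\in L^2_\F(0,T;H)$, then
\begin{equation}\label{cons}
\lan p,A\bX+\bar a\ran+\tfrac12\lan q,\bar b\ran_{\cL_2^0}+\bar f=M,\qquad\text{a.e. }(t,\omega).
\end{equation}
In the self-adjoint case, $\lan p,A\bX\ran$ denotes the bilinear form of $A$ on $\cV=D(|A|^{1/2})$.

{\rm (iii)} $V_{T+\e}(\eta)\le V_T(\eta)+\e M(0)+o(|\e|)$ as $\e\to0$. In particular, $M(0)=0$ if the horizon $T$ is locally optimal.
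\end{theorem}

\begin{remark}
The factor $\frac12$ comes from Brownian scaling. The usual Hamiltonian, which contains $\lan q,\bar b\ran$, is not conserved. Moreover, \eqref{cons} does not follow from Peng's maximum principle, even for $H=\R$. Both facts are shown in Example \ref{ex1}.
\end{remark}

We next bound the optimal control. No convexity, and not even continuity, is required of $a$ and $f$ in $u$.

\smallskip

{\bf (S4)} {\it $U$ is a separable Banach space and $b(x,u)=b_0(x)+Bu$ with $B\in\cL(U;\cL_2^0)$. The functions $f(\cdot,u)$ and $h$ are Lipschitz, uniformly in $u$. There is a nondecreasing $\Theta:[0,\infty)\to[0,\infty)$, with $\Theta(z)/z^2\to\infty$ as $z\to\infty$, such that
\[
|a(0,u)|\le C(1+|u|),\qquad \Theta(|u|)-C\le f(0,u)\le C\big(1+\Theta(|u|)\big).
\]}

{\bf (S5)} {\it Either $b_0=0$, or there is $\Lambda\geq0$ such that $\xi\mapsto\cJ(t,\xi;u)-\Lambda\E|\xi|^2$ is concave on $L^2_{\cF_t}(\Omega;H)$ for all $t$ and all $u\in\cU[t,T]$.}

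\smallskip

For an analytic semigroup and $j=1,2$, set
\[
\rho_j(x)=\Big(\int_0^T|AS(s)x|^jds\Big)^{1/j}\in[0,\infty].
\]

\begin{theorem}\label{th2}
Assume {\bf (S1)}, {\bf (S2)}, {\bf (S4)}, {\bf (S5)} and that $S(\cdot)$ is analytic. Let $j=1$ if $b_0$ is constant, and $j=2$ otherwise. There is a constant $C$, independent of $\eta$, such that every optimal pair satisfies
\begin{equation}\label{bound}
\frac{\Theta(|\bar u(t)|)}{1+|\bar u(t)|^2}\le C\Big(\rho_j(\bX(t))+\frac{1+|\bX(t)|^2}{T-t}\Big),\qquad\text{a.e. }(t,\omega).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{th2}, almost every path of $\bar u$ is essentially bounded on compact subsets of $(0,T)$ in each of the following cases:

{\rm (a)} $A$ is bounded;

{\rm (b)} $A$ is self-adjoint, $\eta\in\cV$, and $|b(x,u)|_{\cL_2(\widetilde H;\cV)}\le C(1+|x|_\cV+|u|)$ for $x\in\cV$, $u\in U$;

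{\rm (c)} $b_0$ is constant and $\Theta(z)\ge cz^k$ for some $c>0$ and $k>2$.
\end{corollary}

\begin{remark}
The corollary fails for general $C_0$-semigroups and for quadratic growth (Example \ref{ex2}). Semiconcavity, as in {\bf (S5)}, is usually derived for coefficients of class $C^{1,1}$ on $H$ \cite{YZ,FSW}, which nonaffine Nemytskii operators on $L^2$ are not. Proposition \ref{prop} proves it for stochastic heat equations in every space dimension.
\end{remark}

The deterministic regularity theorem needs no regularity in the state variable, because a curve can be traversed at any speed. The corresponding stochastic systems are those with a controlled clock $\lambda\ge0$:
\begin{equation}\label{clock}
dX=\lambda\big(AX+a(X,u)\big)dt+\sqrt\lambda\,b(X,u)dW .
\end{equation}
Here $S(\cdot)$ is any $C_0$-semigroup, $a$ and $b$ are merely Borel, and we use the weak formulation. An {\it admissible system} $(X,u,\lambda)$ is defined on some filtered probability space satisfying the usual conditions. The process $X$ is continuous and adapted, $(u,\lambda)$ is progressive, and $\int_0^T\lambda(1+|a|+|b|^2)dt<\infty$ a.s. For each $\phi\in D(A^*)$,
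\[
N^\phi(t)=\lan X(t)-X(0),\phi\ran-\int_0^t\lambda\big(\lan X,A^*\phi\ran+\lan a,\phi\ran\big)ds
\]
is a local martingale with quadratic variation $\int_0^t\lambda|b^*\phi|^2ds$. Let $L:H\times U\times[0,\infty)\to[0,\infty]$ be Borel, let $\mathcal K\subset H$, and let $\nu$ be a probability measure on $H\times H$.

\smallskip

{\bf Problem} $\boldsymbol{(C_\nu)}$. Minimize $\E\int_0^TL(X,u,\lambda)dt$ over the admissible systems whose paths lie in $\mathcal K$ and for which $(X(0),X(T))$ has law $\nu$.

\smallskip

A minimizer of a problem with a terminal cost, if that cost is integrable, solves Problem $(C_\nu)$ for its own endpoint law. Take $A=0$, $U=\{(\beta,\sigma):|\beta|+|\sigma|^2=1\}$, $a=\beta$ and $b=\sigma$. Then \eqref{clock} describes all It\^o processes, $\lambda=|\text{drift}|+|\text{volatility}|^2$, and Problem $(C_\nu)$ covers autonomous semimartingale transport \cite{TT}.

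\begin{theorem}\label{th3}
Let $(X,u,\lambda)$ solve Problem $(C_\nu)$ with finite cost.

{\rm (i)} Suppose that $\inf_{x,u}L(x,u,z)/z\to\infty$ as $z\to\infty$, and that $L$ is bounded on $\{|x|\le R\}\times U\times[0,R]$ for every $R$. Then, almost surely, $\lambda$ is essentially bounded on $[t,T]$ for every $t>0$.

{\rm (ii)} Suppose that $\E\int_0^TL(X,u,c_i\lambda)dt<\infty$, $i=1,2$, for some $0<c_1<1<c_2$. Then there is a c\`adl\`ag martingale $\cE$ on $[0,T)$ such that, for a.e. $(t,\omega)$,
\begin{equation}\label{dbr}
\mu L(X,u,\lambda/\mu)-L(X,u,\lambda)\ge(1-\mu)\cE\qquad\text{for all }\mu>0 .
\end{equation}
In particular, $\lambda L_\lambda-L=\cE$ wherever $L$ is differentiable in $\lambda$.

{\rm (iii)} Under the hypotheses of both {\rm (i)} and {\rm (ii)}, $\lambda$ is almost surely essentially bounded on $[0,T]$.
\end{theorem}

\begin{remark}
In the deterministic case, the hypotheses of (i) alone give boundedness on $[0,T]$ and conservation of energy \cite{DF}, and there is no Lavrentiev gap \cite{ASC}. All three statements can fail in the stochastic case, even when $L$ is continuous and strictly convex in $\lambda$ (Example \ref{ex3}). Thus neither the restriction $t>0$ in (i) nor the integrability in (ii) can be dropped.
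\end{remark}

Theorems \ref{th1}, \ref{th2} and \ref{th3} are proved in Sections \ref{s2}, \ref{s3} and \ref{s4}, respectively. Section \ref{s5} treats the stochastic heat equation and gives the counterexamples.

\section{Conservation of the Hamiltonian}\label{s2}

We use two known facts. First, if $S(\cdot)$ is analytic, then $|AS(s)|_{\cL(H)}\le C/s$ on $(0,2T]$, and so
\begin{equation}\label{an}
|S(s_1)-S(s_2)|_{\cL(H)}\le C\min\Big\{1,\frac{|s_1-s_2|}{s_1\wedge s_2}\Big\},\qquad s_1,s_2\in(0,2T].
\end{equation}
Second, let $(p,q)$ solve \eqref{adj} along any admissible pair. Let $Y$ be the mild solution on $[t,T]$ of
\begin{equation}\label{lin}
dY=(AY+a_xY+\alpha)ds+(b_xY+\beta)dW,
\end{equation}
where $Y(t)$, $\alpha$, $\beta$ are adapted and square integrable. Then the duality relation \cite[Chapter 4]{LZ} reads
\begin{equation}\label{dual}
\E_t\Big(\int_t^T\lan f_x,Y\ran ds+\lan h_x,Y(T)\ran\Big)=\lan p(t),Y(t)\ran+\E_t\int_t^T\big(\lan p,\alpha\ran+\lan q,\beta\ran\big)ds .
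\end{equation}

\subsection{An auxiliary control system}

Fix $t\in[0,T)$ and a deterministic step function $\gamma:[t,T]\to\R\setminus\{0\}$. Negative values of $\gamma$ will matter in Section \ref{s3}. Put
\[
\tau(r)=t+\int_t^r\gamma(s)^2ds,\qquad S_\gamma(r,s)=S(\tau(r)-\tau(s)).
\]
For $v\in\cU[t,T]$, let $X$ solve
\begin{equation}\label{aux}
X(r)=S_\gamma(r,t)\bX(t)+\int_t^rS_\gamma(r,s)\big[\gamma^2a(X,v)ds+\gamma b(X,v)dW(s)\big],
\end{equation}
and define
\[
J_t(\gamma,v)=\E_t\Big(\int_t^T\gamma^2f(X,v)ds+h(X(T))\Big).
\]

\begin{lemma}\label{lm1}
Assume {\bf (S1)} and {\bf (S2)}. If $\tau(T)=T$, then $J_t(\gamma,v)\ge J_t(1,\bar u)$ a.s. For $t=0$ and any $\gamma$, we have $J_0(\gamma,v)\ge V_{\tau(T)}(\eta)$.
\end{lemma}

\begin{proof}
Extend $(\gamma,v,X)$ by $(1,\bar u,\bX)$ on $[0,t]$. The formula $\widetilde W(\tau(r))=\int_0^r\gamma\,dW$ defines a cylindrical Brownian motion whose augmented natural filtration is $\{\cF_{\tau^{-1}(s)}\}$. By a change of variable, $X\circ\tau^{-1}$ solves \eqref{sys} on $[0,\tau(T)]$, with noise $\widetilde W$ and control $v\circ\tau^{-1}$.

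Up to a null set, this control equals $\Phi(\cdot,\widetilde W)$ for a nonanticipative Borel map $\Phi$. Put $u^*=\Phi(\cdot,W)$ and let $X^*$ be its state. Then $(W,u^*,X^*)$ and $(\widetilde W,v\circ\tau^{-1},X\circ\tau^{-1})$ have the same law. This gives the second assertion.

Now let $\tau(T)=T$. Since $\widetilde W=W$ on $[0,t]$, we have $u^*=\bar u$ a.e. on $[0,t]$, and the conditional cost of $u^*$ on $[t,T]$ given $\cF_t$ is $J_t(\gamma,v)$. For $F\in\cF_t$, compare $\bar u$ with the admissible control equal to $u^*$ on $(t,T]\times F$ and to $\bar u$ elsewhere. This yields $\E\big[1_F(J_t(\gamma,v)-J_t(1,\bar u))\big]\ge0$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

The proof has four steps.

{\bf Step 1}. We differentiate \eqref{aux} with respect to the clock. Let $\vartheta$ be a step function on $[t,T]$. For $|\e|\le1$ with $|\e\vartheta|\le\frac12$, put $\gamma_\e=\sqrt{1+\e\vartheta}$, and let $X_\e$ solve \eqref{aux} with $(\gamma_\e,\bar u)$. By \eqref{an}, the operators $\e^{-1}(S_{\gamma_\e}(r,s)-S(r-s))$ are uniformly bounded. For $r>s$ they converge, as $\e\to0$, to
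\[
K(r,s)=\Big(\int_s^r\vartheta\Big)AS(r-s).
\]
We set $K(s,s)=0$. Define
\begin{equation}\label{G}
G(r)=K(r,t)\bX(t)+\int_t^rK(r,s)\big[\bar a\,ds+\bar b\,dW(s)\big].
\end{equation}
Since $K$ is bounded, $\sup_r\E|G(r)|^2<\infty$. Let $Y$ be the solution, with bounded second moments, of
\begin{equation}\label{Y}
Y(r)=G(r)+\int_t^rS(r-s)\big[(a_xY+\vartheta\bar a)ds+(b_xY+\tfrac12\vartheta\bar b)dW(s)\big].
\end{equation}

Write \eqref{aux} as $X_\e=\Psi_\e(X_\e)$, and put $R_\e=\e^{-1}(\Psi_\e(\bX+\e Y)-\Psi_0(\bX))-Y$. By {\bf (S3)},
\[
\e^{-1}\big[S_{\gamma_\e}(r,s)\gamma_\e b(\bX+\e Y,\bar u)-S(r-s)\bar b\big]\to K(r,s)\bar b+S(r-s)\big(b_xY+\tfrac12\vartheta\bar b\big)
\]
pointwise in $\cL_2^0$, and the left side is dominated by $C(|\bar b|+|Y|)$. The drift and the initial term behave in the same way. Hence $\E|R_\e(r)|^2$ is bounded and tends to $0$ for each $r$. By {\bf (S1)}, the process $Z_\e=\e^{-1}(X_\e-\bX)-Y$ satisfies
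\[
\E|Z_\e(r)|^2\le2\E|R_\e(r)|^2+C\int_t^r\E|Z_\e(s)|^2ds .
\]
So $\E|Z_\e(r)|^2\to0$ boundedly, for each $r\in[t,T]$. By {\bf (S2)}, {\bf (S3)} and dominated convergence, $\e\mapsto J_t(\gamma_\e,\bar u)$ is differentiable at $0$ in $L^1(\Omega)$, with derivative
\begin{equation}\label{der}
\mathcal D_t(\vartheta)=\E_t\Big(\int_t^T\big(\vartheta\bar f+\lan f_x,Y\ran\big)ds+\lan h_x,Y(T)\ran\Big).
\end{equation}

{\bf Step 2}. We construct $M$. The map $\mathcal D_t$ is linear, and by Lemma \ref{lm1} it vanishes when $\int_t^T\vartheta=0$. Therefore
\begin{equation}\label{M}
\mathcal D_t(\vartheta)=M(t)\int_t^T\vartheta,\qquad\text{where }M(t)=\frac{\mathcal D_t(1)}{T-t}.
\end{equation}
Let $t<t'<T$ and $\vartheta=1_{[t',T]}$. Then $X_\e=\bX$ on $[t,t']$, and on $[t',T]$ it is the variation started at $t'$. Thus $\mathcal D_t(\vartheta)=\E_t\mathcal D_{t'}(1)$, that is, $M(t)=\E_tM(t')$. Being a martingale of a Brownian filtration, $M$ has a continuous version. The choice $t=0$, $\vartheta=1/T$ and the second assertion of Lemma \ref{lm1} give (iii).

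{\bf Step 3}. We prove (i). Let $Y_n$ solve \eqref{Y} with $S(1/n)G$ in place of $G$. By Gronwall's inequality, $\E|Y_n(r)-Y(r)|^2\to0$ boundedly for each $r$. The operator $AS(1/n)$ is bounded and commutes with $S(\cdot)$. Inserting the mild formula for $\bX$ and using the stochastic Fubini theorem, we find
\[
\int_t^rS(r-s)\vartheta(s)AS(1/n)\bX(s)ds=S(1/n)G(r).
\]
So $Y_n$ solves \eqref{lin} with $Y_n(t)=0$, $\alpha=\vartheta(AS(1/n)\bX+\bar a)$ and $\beta=\frac12\vartheta\bar b$. By \eqref{dual} and \eqref{der}, $\E_t\int_t^T\vartheta\cH_nds\to\mathcal D_t(\vartheta)$ in $L^1(\Omega)$. Now take $\vartheta=1_{[t,t']}$ and use \eqref{M}.

{\bf Step 4}. We prove (ii). Let $\cH$ be the left side of \eqref{cons}. We claim that $\cH_n\to\cH$ in $L^1((0,T)\times\Omega)$. This is clear if $A\bX\in L^2_\F(0,T;H)$.

If $A$ is self-adjoint, the spectral theorem gives $\int_0^T|S(s)x|_\cV^2ds\le C|x|^2$. Apply this to the mild formula for $\bX$ and to
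\[
p(t)=\E_t\Big(S(T-t)h_x+\int_t^TS(s-t)(a_x^*p+b_x^*q+f_x)ds\Big).
\]
Minkowski's inequality and the It\^o isometry give $\bX,p\in L^2_\F(0,T;\cV)$. Since $|\lan p,AS(1/n)\bX\ran|\le C|p|_\cV|\bX|_\cV$, the claim follows by dominated convergence.

By (i), $\int_0^\cdot(\cH-M)ds$ is now a martingale on $[0,T)$. It is continuous and of finite variation, so it vanishes. \qed

\section{Boundedness of optimal controls}\label{s3}

The idea is to replace $\bar u$ on a short interval by $\bar u/\sigma$, acting $\sigma^2$ times as long. This produces the same controlled noise at a lower cost, but it multiplies the uncontrolled noise by $\sigma$. We cancel that error to first order by averaging with a second competitor, in which the signs of both the control and the Brownian motion are reversed.

\begin{proof}[Proof of Theorem \ref{th2}]
Fix $t\in[0,T)$. Write $x=\bX(t)$ and $\|\cdot\|=(\E_t|\cdot|^2)^{1/2}$. All estimates are conditional on $\cF_t$. The constants do not depend on $t$, on $\eta$, or on the parameters $\sigma,\e$ below.

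{\bf Step 1}. Lemma \ref{lm1} with $\gamma=1$ and $v=0$, together with {\bf (S4)} and the standard moment estimate for \eqref{sys}, gives
\[
\E_t\int_t^T\Theta(|\bar u|)ds\le C\Big[1+|x|+\Big(\E_t\int_t^T|\bar u|^2ds\Big)^{1/2}\Big].
\]
Since $z^2\le C(1+\Theta(z))$, it follows that
\begin{equation}\label{apr}
\E_t\int_t^T|\bar f|ds+\Big(\E_t\int_t^T(|\bar a|^2+|\bar b|^2)ds\Big)^{1/2}\le C(1+|x|).
\end{equation}

{\bf Step 2}. We introduce the competitors. Let $\sigma\ge2$ be an integer and $0<\e\le\min\{1,(T-t)/2,(T-t)^2\}$. Put
\[
t_1=t+\frac{\e}{\sigma^2},\qquad I=[t,t_1],\qquad\kappa=\Big(\frac{T-t-\e}{T-t_1}\Big)^{1/2},\qquad\pi_\pm=\frac12\Big(1\pm\frac1\sigma\Big).
\]
Define $(\gamma_\pm,v_\pm)=(\pm\sigma,\pm\bar u/\sigma)$ on $I$ and $(\gamma_\pm,v_\pm)=(\kappa,\bar u)$ on $(t_1,T]$. The controls $v_\pm$ are admissible because $\Theta$ is nondecreasing. Both signs give the same $\tau$ and the same kernel $S_\gamma$, and
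\begin{equation}\label{tau}
\tau(T)=T,\qquad0\le\tau(r)-r\le\e,\qquad\dot\tau\ge\tfrac12,\qquad0\le1-\kappa^2\le\frac{\e}{T-t}.
\end{equation}
Let $X_\pm$ be the solutions of \eqref{aux}, and set
\[
m^2=1+|x|^2+\frac1\e\E_t\int_I|\bar u|^2ds .
\]

Since $\sigma^2|I|=\e$, the standard estimates give $\|X_\pm\|+\|\bX\|\le Cm$ on $I$. Consequently,
\begin{equation}\label{burst}
\Big\|\int_I\big(\sigma^2|a(X_\pm,v_\pm)|+|\bar a|\big)ds\Big\|\le C\e m,\qquad
\E_t\int_I\big(\sigma^2|b(X_\pm,v_\pm)|^2+|\bar b|^2\big)ds\le C\e m^2,
\end{equation}
and for $r\in I$,
\begin{equation}\label{near}
\|X_\pm(r)-S(\tau(r)-t)x\|+\|\bX(r)-S(r-t)x\|\le C\sqrt\e\,m .
\end{equation}
In particular, $\|X_+(t_1)-X_-(t_1)\|^2\le C\e m^2$. On $I$ we have $\gamma_\pm b(X_\pm,v_\pm)=\pm\sigma b_0(X_\pm)+B\bar u$. So if $b_0=0$, the stochastic integrals for $X_+$ and $X_-$ coincide, and $\|X_+(t_1)-X_-(t_1)\|\le C\e m$.

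On $[t_1,T]$, both $X_+$ and $X_-$ solve the same equation. Let $\widehat X$ solve it from $\widehat X(t_1)=\pi_+X_+(t_1)+\pi_-X_-(t_1)$. For a solution $X$ of this equation, put
\[
Q(X)=\E_t\Big(\int_{t_1}^T\kappa^2f(X,\bar u)ds+h(X(T))\Big).
\]
We claim that
\begin{equation}\label{split}
\pi_+Q(X_+)+\pi_-Q(X_-)\le Q(\widehat X)+C\e m^2 .
\end{equation}
If $b_0=0$, this follows from the Lipschitz dependence of $Q$ on the initial state. Otherwise, the change of time in Lemma \ref{lm1} turns the equation into \eqref{sys} on $[t+\e,T]$. We may apply {\bf (S5)} to it, since that condition depends only on laws. Using the initial states $1_FX_\pm(t_1)+1_{F^c}\widehat X(t_1)$, with $F\in\cF_t$ arbitrary, we get \eqref{split}.

{\bf Step 3}. We show that $Y=\widehat X-\bX$ satisfies
\begin{equation}\label{Yest}
\|Y(T)\|+\int_{t_1}^T\|Y(r)\|dr\le C\e\Big(m+\rho_j(x)+\frac{1+|x|}{T-t}\Big).
\end{equation}
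As $\sigma\pi_+-\sigma\pi_-=1$, on $I$ we have $\sum_\pm\pi_\pm\gamma_\pm b(X_\pm,v_\pm)=\bar b+d$, where
\[
d=\sum_\pm\pi_\pm\gamma_\pm\big(b_0(X_\pm)-b_0(\bX)\big).
\]
Hence, for $r\ge t_1$,
\[
Y(r)=\sum_{i=0}^4R_i(r)+\int_{t_1}^rS_\gamma(r,s)\Big[\kappa^2\big(a(\widehat X,\bar u)-\bar a\big)ds+\kappa\big(b_0(\widehat X)-b_0(\bX)\big)dW\Big],
\]
where, writing $S_\gamma=S_\gamma(r,s)$ and $S=S(r-s)$,
\begin{align*}
R_0&=\big(S(\tau(r)-t)-S(r-t)\big)x,&
R_1&=\int_I\Big(\sigma^2S_\gamma\sum_\pm\pi_\pm a(X_\pm,v_\pm)-S\bar a\Big)ds,\\
R_2&=\int_IS_\gamma d\,dW,&
R_3&=\int_I(S_\gamma-S)\bar b\,dW,
\end{align*}
\[
R_4=\int_{t_1}^r\big[(\kappa^2S_\gamma-S)\bar a\,ds+(\kappa S_\gamma-S)\bar b\,dW\big].
\]

We estimate these terms in turn. By \eqref{tau}, $|R_0(r)|\le C\e|AS(r-t)x|$ and $R_0(T)=0$. So the norm of $R_0$ in $L^j(t_1,T;H)$ is at most $C\e\rho_j(x)$. By \eqref{burst}, $\|R_1\|\le C\e m$.

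The term $R_2$ vanishes if $b_0$ is constant. In general, for $s\in I$,
\[
|S(\tau(s)-t)x-S(s-t)x|\le\int_0^\e|AS(z)x|dz\le\sqrt\e\,\rho_2(x).
\]
Then \eqref{near} gives $\|d\|\le C\sigma\sqrt\e(m+\rho_2(x))$, and so $\|R_2\|\le C\e(m+\rho_2(x))$.

By \eqref{an}, \eqref{tau} and \eqref{burst},
\[
\|R_3(r)\|\le C\sqrt\e\,m\min\Big\{1,\frac{\e}{r-t_1}\Big\}.
\]
Thus $\|R_3(T)\|+(\int_{t_1}^T\|R_3\|^2dr)^{1/2}\le C\e m$. Finally, \eqref{an}, \eqref{apr} and \eqref{tau} give $\|R_4\|\le C\e(1+|x|)/(T-t)$.

The stochastic integral in the equation for $Y$ is absent when $j=1$. In both cases, therefore,
\[
\|Y(r)\|^j\le C\sum_i\|R_i(r)\|^j+C\int_{t_1}^r\|Y(s)\|^jds,
\]
and Gronwall's inequality yields \eqref{Yest}.

{\bf Step 4}. By Lemma \ref{lm1}, $J_t(1,\bar u)\le\sum_\pm\pi_\pm J_t(\gamma_\pm,v_\pm)$. On $[t_1,T]$ we use \eqref{split}, \eqref{Yest}, \eqref{apr} and the inequality $\kappa^2f(\widehat X,\bar u)-\bar f\le C|Y|+(1-\kappa^2)|\bar f|$. On $I$ we use {\bf (S4)}. The result is
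\[
\E_t\int_I\Theta(|\bar u|)ds\le C\sigma^2\E_t\int_I\Theta(|\bar u|/\sigma)ds+C\e\Big(m^2+\rho_j(x)+\frac{1+|x|}{T-t}\Big).
\]
Almost every $t$ is a Lebesgue point of all the $L^1(\Omega)$-valued functions $|\bar u|^2$ and $\Theta(|\bar u|/\sigma)$, $\sigma\in\mathbb N$. For such $t$, divide by $|I|=\e/\sigma^2$ and let $\e\to0$ along a suitable sequence. We obtain, almost surely and for all integers $\sigma\ge2$,
\[
\Theta(|\bar u(t)|)\le C|\bar u(t)|^2+C\sigma^2\Big(\Theta(|\bar u(t)|/\sigma)+\rho_j(x)+\frac{1+|x|^2}{T-t}\Big).
\]
Taking $\sigma=\lfloor|\bar u(t)|\rfloor+2$ proves \eqref{bound}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
It suffices to show that $|\bX|+\rho_j(\bX)$ is a.s. bounded on compact subsets of $(0,T)$. In case (a), $\bX$ is continuous and $\rho_j(x)\le C|x|$.

In case (b), $\rho_j(x)\le C|x|_\cV$ by the spectral theorem. Let $X_n$ be the Picard iterates for $\bX$, with $X_0=0$. The energy estimate in $\cV$ for the linear equation gives
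\begin{align*}
\E\sup_{s\le r}|X_{n+1}(s)|_\cV^2&\le C|\eta|_\cV^2+C\E\int_0^r\big(|a(X_n,\bar u)|^2+|b(X_n,\bar u)|^2_{\cL_2(\widetilde H;\cV)}\big)ds\\
&\le C(1+|\eta|_\cV^2)+C\int_0^r\E|X_n(s)|_\cV^2ds.
\end{align*}
These quantities are therefore bounded in $n$. The iterates converge in $L^2(\Omega;C([0,T];H))$, and $|\cdot|_\cV$ is lower semicontinuous on $H$. Hence $\E\sup_s|\bX(s)|_\cV^2<\infty$.

In case (c), $\bar u$ belongs to $L^k((0,T)\times\Omega)$, and so do $\bar a$ and $\bar b$. Choose $\alpha\in(1/k,1/2)$ and $\theta\in(0,\alpha-1/k)$. By the factorization formula \cite[Section 5.3]{DZ}, the stochastic convolution of $\bar b$ equals $\int_0^r(r-s)^{\alpha-1}S(r-s)Z(s)ds$, where $Z\in L^k(0,T;H)$ a.s. Analyticity gives $\rho_1(S(s)y)\le Cs^{-\theta}|y|$. By H\"older's inequality, this convolution is bounded for $|\cdot|+\rho_1$, uniformly in $r$. The same holds for the convolution of $\bar a$, and $\rho_1(S(r)\eta)\le Cr^{-\theta}|\eta|$.
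\end{proof}

\section{Systems with a controlled clock}\label{s4}

In this section, $(X,u,\lambda)$ solves Problem $(C_\nu)$ with finite cost, and $\{\cF_t\}$ is its filtration. Fix $u_0\in U$ and put
\[
\overline L(t)=L(X(t),u(t),\lambda(t)),\qquad g(t,\mu)=\mu L\big(X(t),u(t),\lambda(t)/\mu\big)-\overline L(t).
\]
We set $g=0$ on the null set where $\overline L=\infty$, and use the convention $0\cdot\infty=0$.

\begin{lemma}\label{lm2}
Let $\mu(\cdot)$ be progressive and bounded below by a positive constant. Let $\varsigma\le T$ be a stopping time and let $w\ge0$ be $\cF_\varsigma$-measurable. If $\int_0^T\mu\,dt+w=T$ a.s., then
\[
\E\Big(\int_0^Tg(t,\mu(t))dt+wL(X(\varsigma),u_0,0)\Big)\ge0 .
\]
\end{lemma}

\begin{proof}
After a change on a null set, $u$, $\lambda$ and $\mu$ are predictable. Put $\tau(t)=\int_0^t\mu\,ds+w1_{\{t\ge\varsigma\}}$ and $\kappa(s)=\inf\{t:\tau(t)\ge s\}$. Each $\kappa(s)$ is a stopping time, $\kappa$ is continuous, $\kappa(0)=0$ and $\kappa(T)=T$.

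Let $X'=X\circ\kappa$. Set $(u',\lambda')=(u_0,0)$ on the waiting interval $\{s:\tau(\kappa(s))>s\}$, which has length $w$. Elsewhere set $(u',\lambda')=(u,\lambda/\mu)\circ\kappa$. These processes are progressive for $\{\cF_{\kappa(s)}\}$. By \cite[Chapter V, \S1]{RY}, $N^\phi\circ\kappa$ is a local martingale with quadratic variation $\lan N^\phi\ran\circ\kappa$. A change of variable shows that $(X',u',\lambda')$ is admissible. Its paths have the same range and endpoints as those of $X$, and the displayed expectation is the difference of the two costs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
{\bf Step 1}. We prove (i). As in \cite{AAB,DF}, we save time where the motion is slow and spend it where the motion is fast. Since the future is unknown, the saving must come first, and unused time must be discarded.

Fix $t_0\in(0,T)$ and $R\ge1$. Let $m$ bound $L$ on $\{|x|\le R\}\times U\times[0,R]$. Put $\theta_K=\inf\{L(x,v,z)/z: x\in H,\ v\in U,\ z>K\}$, and take $K\ge2$ with $\theta_K>m$. Let $\varsigma=\inf\{t:|X(t)|\ge R\}\wedge T$ and
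\[
I=\{t<t_0\wedge\varsigma:\lambda(t)\le R/2\},\qquad J=\{t_0<t<\varsigma:\lambda(t)>K\}.
\]
For $\e>0$, define
\[
w_1=\min\{\e,|I|/2\},\qquad w_2=\min\Big\{w_1,\int_J(\lambda-1)dt\Big\},
\]
\[
I'=\{t\in I:|I\cap[0,t]|<2\e\},\qquad J'=\Big\{t\in J:\int_{J\cap[0,t]}(\lambda-1)ds<w_1\Big\}.
\]
Take $\mu=\frac12$ on $I'$, $\mu=\lambda$ on $J'$, $\mu=1$ elsewhere, and $w=w_1-w_2$. These satisfy the hypotheses of Lemma \ref{lm2}.

The integral of $g$ over $I'$ is at most $mw_1$. Over $J'$ it is at most $(m-\theta_K)\int_{J'}\lambda\,dt\le(m-\theta_K)w_2$. If $w>0$, then $\varsigma>0$ and $|X(\varsigma)|\le R$, so waiting costs at most $m(w_1-w_2)$. Lemma \ref{lm2} gives $\theta_K\E w_2\le2m\e$. Dividing by $\e$ and applying Fatou's lemma, we get
\[
\PP\big(|I|>0,\ |J|>0\big)\le2m/\theta_K .
\]
Let $K\to\infty$. It follows that $\lambda$ is a.s. essentially bounded on $[t_0,T]$ on the event $\{\sup|X|<R,\ |I|>0\}$. These events exhaust $\Omega$ as $R\to\infty$.

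{\bf Step 2}. From now on we assume the hypothesis of (ii). Define
\[
\overline e=\inf_{0<\mu<1}\frac{g(\cdot,\mu)}{1-\mu},\qquad\underline e=\sup_{\mu>1}\frac{g(\cdot,\mu)}{1-\mu},\qquad\Gamma=\sum_{i=1}^2\frac{|g(\cdot,1/c_i)|}{|1-1/c_i|}.
\]
By the measurable projection theorem, $\overline e$ and $\underline e$ have progressive versions. The process $\Gamma$ is integrable, $\overline e\le\Gamma$ and $\underline e\ge-\Gamma$. Inequality \eqref{dbr} says exactly that $\underline e\le\cE\le\overline e$.

Let $\mathcal A$ be the set of pairs $(\alpha,\beta)$ of bounded nonnegative progressive processes that vanish after some deterministic $t_1<T$. We claim that, for $(\alpha,\beta)\in\mathcal A$,
\begin{equation}\label{na}
\int_0^T(\alpha-\beta)dt=0\ \text{ a.s.}\quad\Longrightarrow\quad\E\int_0^T(\alpha\overline e-\beta\underline e)dt\ge0 .
\end{equation}

Take $k$ so large that $1/c_2\in[1/k,1-1/k]$ and $1/c_1\in[1+1/k,k]$. By measurable selection, choose progressive $\mu_-$ in the first interval and $\mu_+$ in the second, such that $e_\pm=g(\cdot,\mu_\pm)/(1-\mu_\pm)$ are a.e. within $1/k$ of the infimum over the first interval and the supremum over the second. Both are integrable, since
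\[
-k\overline L\le e_-\le\Gamma+1,\qquad-\Gamma-1\le e_+\le k\overline L.
\]
For small $\delta>0$, put $\vartheta_-=\delta\alpha/(1-\mu_-)$ and $\vartheta_+=\delta\beta/(\mu_+-1)$. They are bounded by $C_k\delta<\frac12$. Let $\chi_n(t)$ be the fractional part of $nt/T$. On $[0,t_1]$, define
\[
\mu_n=\mu_-\ \text{ if }\chi_n<\vartheta_-,\qquad\mu_n=\mu_+\ \text{ if }\chi_n>1-\vartheta_+,\qquad\mu_n=1\ \text{ otherwise}.
\]
For each $\omega$, the indicators of the first two sets converge weakly$^*$ in $L^\infty(0,t_1)$ to $\vartheta_-$ and $\vartheta_+$. For simple $\vartheta_\pm$ this is the Riemann--Lebesgue lemma, and the general case follows by approximation from above and below. Hence
\[
\ell_n=\int_0^{t_1}(\mu_n-1)dt\to\delta\int_0^T(\beta-\alpha)dt=0\quad\text{a.s.},\qquad|\ell_n|\le2kTC_k\delta .
\]

If $\delta$ is small enough, the delay $\ell_n$ can be removed before $T$. Indeed, take $i=2$ if $\ell_n>0$ and $i=1$ otherwise. Put $\mu_n=1/c_i$ on $(t_1,t_1+|\ell_n|/|1-1/c_i|]$ and $\mu_n=1$ afterwards. Lemma \ref{lm2} with $w=0$ gives $\E\int_0^Tg(t,\mu_n)dt\ge0$. By dominated convergence, $\delta\,\E\int_0^T(\alpha e_--\beta e_+)dt\ge0$. The integrand is at most $C(\Gamma+1)$, uniformly in $k$. Letting $k\to\infty$ and using Fatou's lemma, we obtain \eqref{na}.

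{\bf Step 3}. We place a martingale between $\underline e$ and $\overline e$. The argument is modelled on the construction of martingale prices between bid and ask prices \cite{JK}. On $\bigcup_{t<T}L^\infty(\cF_t)$, define
\[
\Pi(\xi)=\inf\Big\{\E\int_0^T(\alpha\overline e-\beta\underline e)dt:\ (\alpha,\beta)\in\mathcal A,\ \int_0^T(\alpha-\beta)dt=\xi\Big\}.
\]
For $\xi\in L^\infty(\cF_t)$ and $t'=(t+T)/2$, the choice $(\alpha,\beta)=(\xi^+,\xi^-)1_{(t,t']}/(t'-t)$ gives
\begin{equation}\label{dom}
\Pi(\xi)\le\E\Big(\frac{|\xi|}{t'-t}\int_t^{t'}\Gamma\,ds\Big).
\end{equation}
The functional $\Pi$ is subadditive and positively homogeneous, and $\Pi(0)=0$ by \eqref{na}. So it is finite, and the Hahn--Banach theorem provides a linear functional $\psi\le\Pi$.

By \eqref{dom} and the Radon--Nikodym theorem, $\psi(\xi)=\E(\xi\cE(t))$ on $L^\infty(\cF_t)$ for some $\cE(t)\in L^1(\cF_t)$. These densities form a martingale, which we take c\`adl\`ag. For every $(\alpha,\beta)\in\mathcal A$,
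\[
\E\int_0^T(\alpha-\beta)\cE\,dt=\psi\Big(\int_0^T(\alpha-\beta)dt\Big)\le\E\int_0^T(\alpha\overline e-\beta\underline e)dt .
\]
Therefore $\underline e\le\cE\le\overline e$ a.e., which proves (ii).

{\bf Step 4}. Where $\lambda>1$, take $\mu=\lambda$ in \eqref{dbr}. This gives $\overline L/\lambda\le L(X,u,1)+|\cE|$. The right side is a.s. bounded on $[0,T/2]$, so by superlinearity $\lambda$ is essentially bounded there. Together with (i), this proves (iii).
\end{proof}

\section{Illustrative examples}\label{s5}

\subsection{A stochastic heat equation}

Let $\cO\subset\R^n$ be a bounded smooth domain, with $n$ arbitrary. Let $H=L^2(\cO)$ and let $A$ be the Dirichlet Laplacian, so that $\cV=H_0^1(\cO)$. Let $W$ be one dimensional and $U$ a separable Banach space. We consider a version, with unbounded controls, of the example in \cite{CL2}:
\begin{equation}\label{heat}
dy=\big(\Delta y+\tilde a(y)+B_1u\big)dt+\big(\tilde b(y)+Bu\big)dW,\qquad y(0)=\eta\in H_0^1(\cO),
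\end{equation}
with the cost
\[
\E\Big[\int_0^T\Big(\int_\cO\tilde f(y)dx+\ell(u)\Big)dt+\int_\cO\tilde h(y(T))dx\Big].
\]

{\bf (B1)} {\it The functions $\tilde a,\tilde b,\tilde f,\tilde h\in C^2(\R)$ have bounded first and second derivatives, $\tilde b(0)=0$, $B_1\in\cL(U;H)$ and $B\in\cL(U;H_0^1(\cO))$.}

\smallskip

{\bf (B2)} {\it The function $\ell$ is Borel and $\Theta(|u|)-C\le\ell(u)\le C(1+\Theta(|u|))$, with $\Theta$ as in {\bf (S4)}.}

\smallskip

Conditions {\bf (S1)}--{\bf (S4)} and condition (b) of Corollary \ref{cor} are then immediate. To obtain {\bf (S5)} we use a weighted form of the familiar BMO estimate for bounded solutions of backward equations.

\begin{proposition}\label{prop}
Under {\bf (B1)} and {\bf (B2)}, condition {\bf (S5)} holds for every $n$. Hence every optimal pair for \eqref{heat} satisfies \eqref{cons}, and its control is a.s. essentially bounded on compact subsets of $(0,T)$.
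\end{proposition}

\begin{proof}
Replace $A$ by the bounded operator $A_k=k(S(1/k)-I)$. The contraction semigroups $e^{sA_k}$ converge strongly to $S(s)$, so the costs converge for fixed $(t,\xi,u)$. It therefore suffices to prove {\bf (S5)} for $A_k$, with $\Lambda$ independent of $k$. All equations now hold as scalar It\^o equations for a.e. $x\in\cO$.

The operator $S(1/k)$ is symmetric and sub-Markovian. By Jensen's inequality, for a convex $C^1$ function $\phi\ge0$ of at most quadratic growth with $\phi(0)=0$,
\begin{equation}\label{jen}
\phi'(z)A_kz\le A_k\phi(z),\qquad\int_\cO A_k\phi(z)dx\le0,\qquad z\in H .
\end{equation}

Let $y$ start from $\xi$ at time $t$, and let $(p,q)$ be the corresponding adjoint pair. We first bound $p$. Let $Z$ solve \eqref{lin} on $[s,T]$ with $\alpha=\beta=0$. Apply It\^o's formula and \eqref{jen} with $\phi(z)=\sqrt{\delta^2+z^2}-\delta$, for which $z^2\phi''(z)\le\delta$. Letting $\delta\to0$ gives $\E|Z(r)|_{L^1}\le C\E|Z(s)|_{L^1}$. Since $\tilde f'$ and $\tilde h'$ are bounded, \eqref{dual} yields $|\E\lan p(s),Z(s)\ran|\le K\E|Z(s)|_{L^1}$. As $Z(s)$ is arbitrary, $|p|\le K$, with $K$ independent of $k$, $t$, $\xi$ and $u$.

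Let $y+Y$ be the solution starting from $\xi+\zeta$. Then $dY=(A_kY+\alpha_1Y)ds+\beta_1Y\,dW$ with bounded $\alpha_1,\beta_1$, and so
\begin{equation}\label{en}
\sup_s\E|Y(s)|_H^2-2\E\int_t^T\lan Y,A_kY\ran ds\le C\E|\zeta|_H^2 .
\end{equation}
For a.e. $x$, It\^o's formula and Young's inequality show that the drift of $p^2Y^2$ is at least
\[
\tfrac12q^2Y^2-CY^2-2Y^2pA_kp+2p^2YA_kY .
\]
Moreover $p^2Y^2\le K^2\sup_sY(s,x)^2$, which is integrable. After localization we may therefore take expectations and integrate in $x$. By \eqref{jen} with $\phi(z)=z^2$ and the symmetry of $A_k$,
\[
\int_\cO\big(2Y^2pA_kp-2p^2YA_kY\big)dx\le\int_\cO p^2\big(A_k(Y^2)-2YA_kY\big)dx\le-2K^2\lan Y,A_kY\ran .
\]
Together with \eqref{en}, this gives
\begin{equation}\label{car}
\E\int_t^T\!\!\int_\cO q^2Y^2dx\,ds\le C\E|\zeta|_H^2 .
\end{equation}

Finally, $Y$ solves \eqref{lin} with Taylor remainders $|\alpha|+|\beta|\le C\min\{|Y|,Y^2\}$. By \eqref{dual}, \eqref{en} and \eqref{car},
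\begin{align*}
\cJ(t,\xi+\zeta;u)-\cJ(t,\xi;u)-\E\lan p(t),\zeta\ran&\le C\E|Y(T)|_H^2+C\E\int_t^T\!\!\int_\cO(1+|q|)Y^2dx\,ds\\
&\le\Lambda\E|\zeta|_H^2 .
\end{align*}
Thus $\cJ(t,\cdot\,;u)-\Lambda\E|\cdot|_H^2$ has a supergradient at every point, and is concave.
\end{proof}

\subsection{Counterexamples}

In the following examples $W$ is one dimensional.

\begin{example}\label{ex1}
Let $H=\R$, $A=0$, $\eta=0$, $(v,u)\in U=\R\times\{0,1\}$, and
\[
dX=v\,dt+u\,dW,\qquad f=\tfrac12v^2-\tfrac12u,\qquad h=\tfrac12x^2 .
\]
Put $K(t)=(1+T-t)^{-1}$. For an arbitrary progressive $u$, use the feedback $v=-KX$. Then $p=KX$, $q=Ku$, and the second order adjoint process equals $1$. Peng's condition \cite{Peng} asks that $v=-p$ and
\[
(q-\tfrac12)(u'-u)+\tfrac12(u'-u)^2\ge0,\qquad u'\in\{0,1\}.
\]
Since $K\le1$, it holds for every choice of $u$.

The left side of \eqref{cons} is $-\frac12p^2+\frac12(K-1)u$. It has a continuous version only if $u\equiv0$ or $u\equiv1$. Thus Theorem \ref{th1} rejects all but two of these extremals.

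It\^o's formula gives $\cJ=\frac12\E\int_0^T[(v+KX)^2+(K-1)u]dt$, so $u\equiv1$ is optimal. Along it, the mean of the usual Hamiltonian $pv+qu+f$ has derivative $K^2/2\ne0$.
\end{example}

\begin{example}\label{ex2}
We show that analyticity cannot be dropped from Corollary \ref{cor}(c). Let $H=\ell^2(\mathbb N;L^2(\R;\mathbb C))$, regarded as a real Hilbert space, and let $S(t)$ translate every component by $t$. Take $T=2$. For $k\ge1$, put
\[
l_k=64^{-k},\qquad t_k=1-2^{-k},\qquad e_k=l_k^{-1/2}1_{[0,l_k]},\qquad\beta_k(t)=(1-|t-t_k|/l_k)^+ .
\]
The $\beta_k$ have disjoint supports. Let $U=\mathbb C$, $a=0$, $b(u)=(2^{-k}ue_k)_k$, $f=|u|^4$, and
\[
h(x)=-\sum_k2^{-k}\Big|\int_\R x_k\,S(T-t_k)e_k\Big|,\qquad\eta=\big(2^{-k}\sqrt{l_k}\,S(-t_k)e_k\big)_k .
\]
All hypotheses except analyticity hold. Put $z_k(t)=\sqrt{l_k}+\int_0^t\beta_ku\,dW$ and $w=\E|u|^2$. By Jensen's inequality,
\[
\cJ=\E\int_0^T|u|^4dt-\sum_k4^{-k}\E|z_k(T)|\ge\int_0^Tw^2dt-\sum_k4^{-k}\Big(l_k+\int_0^T\beta_k^2w\,dt\Big)^{1/2}.
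\]
The right side is convex in $w$. It is stationary, hence minimal, at
\[
\bar w=\sum_k\gamma_k\beta_k^2\in L^2(0,T),\qquad\text{where }4\gamma_k\big(1+\tfrac25\gamma_k\big)^{1/2}=2^k .
\]
Let $r_k(t)^2=l_k+\int_0^t\beta_k^2\bar w\,ds$. On the support of $\beta_k$ use the linear feedback $\bar u=i\sqrt{\bar w}\,z_k/r_k$, and put $\bar u=0$ elsewhere. It\^o's formula gives $|z_k|=r_k$. So $|\bar u|^2=\bar w$, the lower bound is attained, and $\bar u$ is optimal. Since $\gamma_k\to\infty$, almost every path of $\bar u$ is unbounded near $t=1$.

Superquadratic growth is needed too. Let $dX=u\,dW$ in $\R$, with $\eta=0$, $f=u^2$ and $h=-\min\{x^2,1\}$. Then $\cJ=\E(X(T)^2-1)^+$. The control $|t-T/2|^{-1/4}$, switched off when $|X|$ reaches $1$, is therefore optimal. It is unbounded near $T/2$ with positive probability.
\end{example}

\begin{example}\label{ex3}
In \eqref{clock}, let $H=\R^2$, $A=0$, $a=(1,0)$, $b=(0,1)$ and $T=1$, and let $U$ be a point. Put
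\[
L(x,\lambda)=\lambda^2+e^{x_2^4}\big[\big(\tfrac32\lambda|x_1|^{1/2}-1\big)^+\big]^2 .
\]
This Lagrangian is continuous, is $C^1$ and strictly convex in $\lambda$, and satisfies the hypotheses of Theorem \ref{th3}(i). Let $\mathcal K=H$, and require $X(0)=0$ and $X(1)\sim\delta_1\otimes N(0,1)$.

We claim that every such system with finite cost satisfies
\begin{equation}\label{dead}
X_1(t)\ge t^{2/3}\quad\text{for all }t,\ \text{a.s.}
\end{equation}
Let $\kappa_s=\inf\{t:X_1(t)>s\}$ for $s<1$. By the Dambis--Dubins--Schwarz theorem, $X_2=\beta(X_1)$, where $\beta$ is an $\{\cF_{\kappa_s}\}$-Brownian motion. If \eqref{dead} fails, there are $t$ and $s<s'<t^{2/3}$ such that $F=\{\kappa_s\ge t\}\in\cF_{\kappa_s}$ has positive probability. On $F$,
\[
\int_{\kappa_{s'}}^1\big(\tfrac32\lambda X_1^{1/2}-1\big)dr=\kappa_{s'}-(s')^{3/2}\ge t-(s')^{3/2}=:\e>0 .
\]
By the Cauchy--Schwarz inequality, the cost is at least $\e^2\E\big(1_F\min_{[s',1]}e^{\beta^4}\big)$. This is infinite, because $\beta(s')-\beta(s)$ is Gaussian and independent of $\cF_{\kappa_s}$ and of the later increments. This proves \eqref{dead}.

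The speed $\bar\lambda(t)=\frac23t^{-1/3}$ meets the constraints and makes the second term of $L$ vanish. For any competitor with finite cost, an integration by parts and \eqref{dead} give
\[
\int_0^1(\lambda^2-\bar\lambda^2)dt\ge2\int_0^1\bar\lambda(\lambda-\bar\lambda)dt=-2\int_0^1\bar\lambda'(t)\big(X_1(t)-t^{2/3}\big)dt\ge0 .
\]
The boundary term at $0$ vanishes since $X_1(t)\le\sqrt t\,|\lambda|_{L^2(0,1)}$. Hence $\bar\lambda$ is optimal.

This optimal speed is unbounded near $t=0$. Its energy $\lambda L_\lambda-L=\bar\lambda^2$ is deterministic and strictly decreasing, so it is not even a local martingale. Finally, $\lambda\equiv1$ meets the constraints, but by \eqref{dead} every bounded speed has infinite cost.
\end{example}

\end{document}
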